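# Optimality of Image Noise for Differentially Private Auto-encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained classifier can be certified against adversarial examples by placing a noisy auto-encoder in front of it. PixelDP lets the noise follow any encoder of bounded sensitivity, while most of its successors add the noise directly to the image. This paper determines what that simplification costs in reconstruction quality.

For 2-norm attacks the cost is small and independent of the dimension. Whatever encoder precedes Gaussian noise of level $\sigma$, and for every $\tau<\sigma$, some denoiser at level $\tau$ has at most $1/(1-\tau^2/\sigma^2)$ times the squared error on every image. This factor is optimal. Against *all* mechanisms with the same Gaussian differential privacy guarantee, image noise is optimal up to constants once $\tau<\sigma/2$, and the threshold $1/2$ is exact. In contrast, an efficient encoder on $n$ pixels can tolerate $n^{1/2-\gamma}$ times more noise than every efficient denoiser, for any fixed $\gamma\in(0,1/2)$, if and only if one-way functions exist.

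## I. Introduction

Lecuyer et al. [1] showed that a network which is differentially private (DP) in the pixels of its input is certifiably robust. Their defense, PixelDP, has a single noise layer, which may sit in the image, after the first layer, or deeper. To reach ImageNet they put this layer in an auto-encoder, trained it to reproduce its input, and stacked a classifier on top.

Later work kept the stacked design but mostly gave up the choice of placement. Denoised smoothing [2] and its diffusion-based versions [3] add Gaussian noise to the image and then try to remove it. This looks wasteful. Images occupy a small part of pixel space, and a nonlinear encoder sees the clean image, so it could arrange the relevant information to survive the noise. Noise in a latent space has indeed been tried [4].

We ask: *how much better can an auto-encoder reconstruct its input when the noise is placed deeper, or replaced by any other mechanism with the same guarantee?* To our knowledge the question has not been posed before. Known optimality theorems for Gaussian noise concern worst-case inputs, or restrict the competitor to be additive or unbiased. A trained auto-encoder is neither, and it is tailored to its data.

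§II converts any auto-encoder into a denoiser that is nearly as good on every image (our first contribution). The proof turns two known bounds on mutual information into bounds on reconstruction error.

§III gives an explicit denoiser that matches the whole error distribution of any Gaussian DP auto-encoder, up to constants (our second contribution).

§IV establishes the limits of the conversion (our third contribution). The error factor for Lipschitz encoders is exactly optimal, as is the noise threshold for general mechanisms. Among $p$-norms, only the 2-norm admits a dimension-free conversion. For efficient algorithms, deep noise has a large advantage exactly when one-way functions exist.

## II. Auto-encoder–Denoiser Connection

### A. Certified Auto-encoder Background

We write $\|\cdot\|$ for the 2-norm, $Z$ for a standard Gaussian vector of the appropriate dimension, and $\varphi,\Phi$ for the standard normal density and distribution function. As in [1], the sensitivity of a map $g$ is
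$$\Delta^g_{p,2}=\sup_{x\ne x'}\frac{\|g(x)-g(x')\|}{\|x-x'\|_p}.$$
An *auto-encoder* is a randomized map $A:\mathbb R^n\to\mathbb R^n$. Its *error* on $x$ is $R_A(x)=\mathbb E\|A(x)-x\|^2$.

**Three Classes.** At noise level $\sigma>0$, we distinguish:

1. *Denoisers*: $A(x)=h(x+\sigma Z)$.
2. *Latent-noise auto-encoders*: $A(x)=h(g(x)+\sigma Z)$, where $\Delta^g_{2,2}\le1$. The encoder $g$ may have any depth and output dimension.
3. *Stable auto-encoders*: any $A$ such that, for all $x,x'$ and all measurable $S$,
$$P(A(x')\in S)\ \ge\ \Phi\big(\Phi^{-1}(P(A(x)\in S))-\|x-x'\|/\sigma\big).\tag{1}$$

The decoder $h$ is arbitrary and may be randomized.

Condition (1) is Gaussian DP [5] for the Euclidean metric. Each class is contained in the next, and the third also covers adaptive compositions of noise layers [6]. The standard certified radius [6], [7] uses only (1), so all three classes support the same certificate. By Blackwell's theorem (see [5]), condition (1) implies
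$$\mathrm{KL}\big(A(x)\,\|\,A(x')\big)\le\|x-x'\|^2/(2\sigma^2).\tag{2}$$

**Linear Encoders.** A linear encoder $W$ with $\Delta^W_{2,2}\le1$ gains nothing over a denoiser. With an independent Gaussian $Z'$, the vector $W(x+\sigma Z)+\sigma(I-WW^\top)^{1/2}Z'$ has the law of $Wx+\sigma Z$. Nonlinear encoders admit no such simulation (§V), so we compare errors instead of output laws.

### B. Information Theory Background

Let $X$ be a finitely supported random vector. For any observation $Y$, write $\operatorname{mmse}(X|Y)=\mathbb E\|X-\mathbb E[X|Y]\|^2$. With $Z$ independent of everything else, define
$$U_s=\sqrt s\,X+Z,\qquad J(s)=I(X;U_s),\qquad m(s)=\operatorname{mmse}(X|U_s).$$
Logarithms are natural. We use three published facts.

**(F1)** The function $m$ is nonincreasing, and $J(s)=\frac12\int_0^s m(t)\,dt$. This is the I-MMSE formula of Guo, Shamai and Verdú [8].

**(F2)** If $\Delta^g_{2,2}\le1$, then $I(X;g(X)+\sigma Z)\le J(1/\sigma^2)$. This is the entropic Kneser–Poulsen theorem of Aishwarya and Li [9, Theorem 1.7]. They state it for differential entropy in equal dimensions. Padding with zero coordinates and subtracting the entropy of the noise gives our form.

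**(F3)** Let $Y$ have law $P_x$ given $X=x$, and let $X'$ be an independent copy of $X$. Then
$$-\mathbb E_X\ln\mathbb E_{X'}e^{-\mathrm{BD}(P_X,P_{X'})}\ \le\ I(X;Y)\ \le\ -\mathbb E_X\ln\mathbb E_{X'}e^{-\mathrm{KL}(P_X\|P_{X'})},$$
where $\mathrm{BD}(P,Q)=-\ln\int\sqrt{dP\,dQ}$. See Haussler and Opper [10] and Kolchinsky and Tracey [11, Eqs. (12), (13)].

An observation with less information can still give a smaller error. The next lemma bounds this effect, provided the Gaussian observation is given some slack.

**Lemma 1. (Information-to-Error Bound)** *If $I(X;Y)\le J(s_0)$, then for every $s>s_0$,*
$$m(s)\le\frac{s}{s-s_0}\operatorname{mmse}(X|Y).$$

*Proof.* Apply (F1) to the conditional law of $X$ given $Y$, and bound the integrand by its value at $0$. This gives $I(X;U_s|Y)\le\frac s2\operatorname{mmse}(X|Y)$. By the chain rule,
$$J(s)\le I(X;Y)+I(X;U_s|Y)\le J(s_0)+\tfrac s2\operatorname{mmse}(X|Y).$$
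By (F1) again, $J(s)-J(s_0)\ge\frac{s-s_0}{2}m(s)$. Combining the two inequalities proves the claim. ∎

### C. Auto-encoder–Denoiser Connection

We fix a finite set of images $\mathcal X\subset\mathbb R^n$. It may be the set of all 8-bit images, since no constant below depends on $\mathcal X$ or $n$.

**Proposition 1. (Moving the Noise to the Image)** *Let $A$ have level $\sigma$.*

*(a) If $A$ is a latent-noise auto-encoder and $\tau<\sigma$, some denoiser $D$ of level $\tau$ satisfies*
$$R_D(x)\le\frac{R_A(x)}{1-\tau^2/\sigma^2}\qquad\text{for all }x\in\mathcal X.$$

*(b) If $A$ is stable, or merely satisfies (2), and $\tau<\sigma/2$, some denoiser $D$ of level $\tau$ satisfies*
$$R_D(x)\le\frac{R_A(x)}{1-4\tau^2/\sigma^2}\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Discard any points with $R_A(x)=\infty$. Let $X$ have an arbitrary law $\pi$ on $\mathcal X$, and let $Y=A(X)$.

In case (a), (F2) and data processing give $I(X;Y)\le J(1/\sigma^2)$.

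In case (b), note that the channel $X\mapsto U_s$ has $\mathrm{BD}(P_x,P_{x'})=s\|x-x'\|^2/8$. Hence (2) and the two sides of (F3) give
$$I(X;Y)\le-\mathbb E_X\ln\mathbb E_{X'}e^{-\|X-X'\|^2/(2\sigma^2)}\le J(4/\sigma^2).$$

Let $F$ be the claimed factor. In both cases, Lemma 1 with $s=1/\tau^2$ yields
$$\operatorname{mmse}(X|X+\tau Z)\le F\cdot\mathbb E R_A(X).\tag{3}$$

It remains to remove the dependence on $\pi$. Let $\mathcal H$ be the set of measurable maps from $\mathbb R^n$ to the convex hull of $\mathcal X$. It is convex, closed and bounded in $L^2\big(\sum_{x\in\mathcal X}N(x,\tau^2I)\big)$, hence weakly compact. The function
$$\Psi(h,\pi)=\sum_x\pi(x)\Big(\mathbb E\|h(x+\tau Z)-x\|^2-F\,R_A(x)\Big)$$
is linear in $\pi$. In $h$ it is convex and norm-continuous, hence weakly lower semicontinuous.

Posterior means belong to $\mathcal H$, so (3) gives $\min_h\Psi(h,\pi)\le0$ for every $\pi$. By Sion's minimax theorem, a single $h$ has $\Psi(h,\pi)\le0$ for all $\pi$. Taking point masses finishes the proof. ∎

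For example, a denoiser with half the noise variance comes within a factor of two of any latent-noise auto-encoder, on all images at once.

## III. Nearest-Neighbor Denoiser

The denoiser of Proposition 1 is implicit and controls only the mean squared error. Certificates depend on how often large errors occur. We now build a denoiser that controls these probabilities too.

### A. Architecture

Let $A$ be stable at level $\sigma$. Let $\mu(x)$ be its median error on $x$, that is, the least $t\ge0$ with $P(\|A(x)-x\|\le t)\ge1/2$.

Scan $\mathcal X$ in nondecreasing order of $\mu$. Keep $x$ if its distance to every previously kept point exceeds $2\mu(x)$. Call the set of kept points $\mathcal N$. The denoiser $D(x)$ outputs the point of $\mathcal N$ nearest to $x+\tau Z$.

### B. Error Guarantee

**Proposition 2. (Tail Domination)** *Let $\tau<\sigma/2$ and $C=\max\{4,\ 2/(1-2\tau/\sigma)\}$. For all $x\in\mathcal X$ and $t\ge\mu(x)$,*
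$$P(\|D(x)-x\|>Ct)\le P(\|A(x)-x\|>t).$$
*Consequently, for every $x\in\mathcal X$ and every nondecreasing loss $\ell\ge0$,*
$$\mathbb E\,\ell\big(\|D(x)-x\|/C\big)\le2\,\mathbb E\,\ell\big(\|A(x)-x\|\big).$$

*Proof.* Distinct $z,z'\in\mathcal N$ satisfy $\|z-z'\|>2\max\{\mu(z),\mu(z')\}$. The closed balls $B_z$ with center $z$ and radius $\mu(z)$ are therefore disjoint. By construction, some $x_0\in\mathcal N$ has $d_0:=\|x-x_0\|\le2\mu(x)\le2t$.

Consider $z\in\mathcal N$ with $d:=\|z-x\|>Ct$. Then $z\ne x_0$. The denoiser outputs $z$ only if $x+\tau Z$ is at least as close to $z$ as to $x_0$. Using $\|z-x_0\|\le d+d_0$ and then $d-d_0\ge d(1-2/C)\ge2\tau d/\sigma$, we obtain
$$P(D(x)=z)\le\Phi\Big(-\frac{d^2-d_0^2}{2\tau\|z-x_0\|}\Big)\le\Phi\Big(-\frac{d-d_0}{2\tau}\Big)\le\Phi(-d/\sigma).$$
Since $P(A(z)\in B_z)\ge1/2$, condition (1) gives $\Phi(-d/\sigma)\le P(A(x)\in B_z)$.

Moreover $\mu(z)<\|z-x_0\|/2\le d/2+t$. Every point of $B_z$ is thus at distance more than $d/2-t\ge t$ from $x$. Summing over the disjoint balls proves the first claim.

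For $t<\mu(x)$ we have $P(\|A(x)-x\|>t)>1/2$. So the tail bound holds for all $t\ge0$ with an extra factor $2$. Integrating over the level sets of $\ell$ proves the second claim. ∎

## IV. Evaluation of the Bounds

We examine the conversion through four questions:

- **Q1:** Can the error factor for latent noise be improved?
- **Q2:** Must the noise be halved against general mechanisms?
- **Q3:** What happens for other attack norms?
- **Q4:** Can the denoiser be made efficient?

A lower bound for denoisers of level $\tau$ also holds at every higher level, because a denoiser can add noise of its own.

### A. Error Factor (Q1)

One pooling layer already forces the factor in Proposition 1(a).

**Proposition 3. (Exact Factor)** *For $\tau<\sigma$, the factor $1/(1-\tau^2/\sigma^2)$ cannot be replaced by any smaller constant independent of $n$, $\mathcal X$ and $A$. For $\tau\ge\sigma$, no finite constant works.*

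*Proof.* By scaling and the remark above, assume $\sigma=1$ and $\tau\le1$. Fix $\eta\in(0,1)$, let $N\to\infty$, and set
$$L=\sqrt{2\ln N},\qquad\rho=(1+\eta)L,\qquad\alpha=(1-\eta)\tau L,\qquad\beta=\sqrt{\rho^2-\alpha^2}.$$
Choose an integer $M\ge Ne^{\beta^2/\tau^2}$. Take $N$ blocks of coordinates, where block $i$ has basis $e_i,f_{i1},\dots,f_{iM}$. Let $X=\alpha e_i+\beta f_{ij}$ with $(i,j)$ uniform. We use twice that the maximum of $N-1$ independent standard Gaussians, divided by $L$, tends to $1$ in probability.

*The auto-encoder.* Let $g(x)$ list the 2-norms of the $N$ blocks, so $\Delta^g_{2,2}\le1$. Then $g(X)$ equals $\rho$ in position $i$ and zero elsewhere. The position $\hat\imath$ of the largest entry of $g(X)+Z$ equals $i$ with probability $1-o(1)$. The decoder outputs $\alpha e_{\hat\imath}$, and its error is $\beta^2+o(L^2)$ on every image.

*Denoisers.* Let $U=X+\tau Z$. Given $i$, the $f$-coordinates of $U$ are independent of the $e$-coordinates. Their $\chi^2$-divergence from pure noise is $(e^{\beta^2/\tau^2}-1)/M\le1/N$, so they improve the probability of guessing $i$ by $o(1)$. The best guess from the $e$-coordinates is the position of the largest one. It is correct with probability $o(1)$, because $\alpha/\tau=(1-\eta)L$. Hence the posterior probabilities $\pi_i=P(i\mid U)$ satisfy $\mathbb E\max_i\pi_i=o(1)$.

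Different blocks are orthogonal and $\|X\|=\rho$, so
$$\|\mathbb E[X|U]\|^2\le\rho^2\sum_i\pi_i^2\le\rho^2\max_i\pi_i.$$
Thus $\operatorname{mmse}(X|U)=(1-o(1))\rho^2$. Any valid factor is at least
$$\frac{\rho^2}{\beta^2}=\frac{1}{1-\tau^2(1-\eta)^2/(1+\eta)^2}.$$
Letting $\eta\to0$ proves both claims. ∎

### B. Noise Threshold (Q2)

The factor of two between parts (a) and (b) of Proposition 1 is real.

**Proposition 4. (Exact Threshold)** *For every $\tau>\sigma/2$ and $F<\infty$, there are $n$, a finite $\mathcal X\subset\mathbb R^n$, and an auto-encoder $A$ that is stable at level $\sigma$ on all of $\mathbb R^n$, such that for $X$ uniform on $\mathcal X$,*
$$\operatorname{mmse}(X|X+\tau Z)>F\max_{x\in\mathcal X}R_A(x).$$

The proof is in the Appendix. The images form a binary linear code whose rate is just too high for image noise of level $\tau$, but low enough for a stable mechanism to return the correct codeword.

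Taking $\ell(t)=t^2$ shows that the threshold in Proposition 2 is also exact. By Proposition 1(a), latent-noise auto-encoders at any fixed level above $\sigma/2$ lose an unbounded factor on such examples too.

### C. Other Attack Norms (Q3)

For $p$-norm attacks, $h(g(x)+\sigma Z)$ has level $\sigma$ if $\Delta^g_{p,2}\le1$. A denoiser now uses the encoder $x\mapsto x/\max\{1,n^{1/2-1/p}\}$. Let $K_p=n^{|1/2-1/p|}$.

**Proposition 5. (Threshold for $p$-norms)** *Let $1\le p\le\infty$. If $\tau<\sigma/K_p$, Proposition 1(a) holds for $p$-norm attacks with factor $1/(1-K_p^2\tau^2/\sigma^2)$. If $\tau>\sigma/K_p$ and $n$ is a power of two, no finite factor holds, even if the denoiser may use any linear encoder $W$ with $\Delta^W_{p,2}\le1$.*

*Proof.* If $\Delta^g_{p,2}\le1$, then $\Delta^g_{2,2}\le\max\{1,n^{1/p-1/2}\}$. Rescaling both encoders and applying Proposition 1(a) gives the first claim.

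For the second, we choose vectors $v_1,\dots,v_n$ of unit $p$-norm such that every admissible $W$ has $\min_i\|Wv_i\|\le1/K_p$.

- For $p\ge2$, take the standard basis. With a uniform sign vector $\xi$, we have $\sum_i\|Wv_i\|^2=\mathbb E\|W\xi\|^2\le n^{2/p}$.
- For $p<2$, take the columns of a Hadamard matrix times $n^{-1/p}$. The columns of $W$ have norm at most $1$, so $\sum_i\|Wv_i\|^2=n^{1-2/p}\|W\|_F^2\le n^{2-2/p}$.

Let $\mathcal X$ consist of the points $x_i^\pm=r(8i\,e_1\pm v_i)$, and set $g(x_i^\pm)=r(4i\pm1)$. This real-valued map is 1-Lipschitz on $\mathcal X$ for the $p$-norm, and McShane's formula extends it to $\mathbb R^n$. Its values are at least $2r$ apart. Decoding to the nearest value gives error $O_n(r^2)\,\Phi(-r/\sigma)$.

Under $W$, some pair $x_i^\pm$ is mapped to points at distance at most $2r/K_p$. Every test between them errs with average probability at least $\Phi(-r/(K_p\tau))$. So on one of the two points the error is at least $r^2\|v_i\|^2\,\Phi(-r/(K_p\tau))$. Since $K_p\tau>\sigma$, the ratio of the errors tends to infinity with $r$. ∎

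For 1-norm and $\infty$-norm attacks, a nonlinear encoder can therefore be worth a factor $\sqrt n$ in Gaussian noise, and no more.

### D. Computational Cost (Q4)

We return to the 2-norm. Here *efficient* means probabilistic polynomial time in $n$, with real numbers carried to polynomially many bits. Noise levels are efficiently computable and lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. We use two standard results.

**(F4)** If one-way functions exist, then for every $\gamma>0$ there is an efficient generator that stretches $\lceil n^\gamma\rceil$ random bits to $n$ bits, which no efficient test distinguishes from uniform with non-negligible advantage [12].

**(F5)** Suppose they do not exist. Then for every efficiently samplable pair $(X_n,Y_n)$ and every $c$, some efficient algorithm $\mathrm{Inv}$ makes $(\mathrm{Inv}(Y_n),Y_n)$ and $(X_n,Y_n)$ differ by at most $n^{-c}$ in total variation, for infinitely many $n$ [13].

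**Proposition 6. (Computational Dichotomy)**

*(a) Suppose one-way functions exist, and fix a rational $\gamma\in(0,1/2)$. There are efficiently samplable $X_n\in[-1,1]^n$ and efficient latent-noise auto-encoders of level $1$ with error $O(n^\gamma\log n)$ on the support of $X_n$, such that every efficient denoiser of level at least $n^{\gamma-1/2}$ has mean error at least $n^{2\gamma}/20$ for all large $n$.*

*(b) Suppose they do not exist. For every efficiently samplable $X_n\in[-1,1]^n$, every level $\tau$ and every $c>0$, some efficient denoiser has mean error at most $\operatorname{mmse}(X_n|X_n+\tau Z)+n^{-c}$ for infinitely many $n$.*

By (3), the conclusion of (b) rules out that of (a). The separation is thus equivalent to the existence of one-way functions. The exponent $1/2$ cannot be raised, because at level $n^{-1/2}$ returning the noisy image already has error $1$.

*Proof of (a).* The image carries a seed in faint pixels and its pseudorandom expansion in brighter ones. Fix an integer $q>2/\gamma$, and for large $n$ set
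$$k=\lceil n^\gamma\rceil,\quad b=\lfloor n/(2k)\rfloor,\quad n'=n-kb,\quad\tau=n^{\gamma-1/2},\quad\Gamma=6\sqrt{\ln n},\quad a=\Gamma/\sqrt b.$$
Let $G:\{0,1\}^k\to\{\pm1\}^{n'}$ be a generator from (F4), and draw a uniform seed $w$. For $i\le k$ and $j\le b$, independently draw $T_{ij}$ from $\mathrm{Binomial}(q,1/2)$ conditioned to have parity $w_i$. The image $X$ has $kb$ faint pixels $aT_{ij}$, followed by $n'\ge n/2$ bright pixels $\tau G(w)$.

*The auto-encoder.* Define
$$g_i(x)=b^{-1/2}\sum_{j\le b}\operatorname{dist}(x_{ij},2a\mathbb Z).$$
Cauchy–Schwarz gives $\Delta^g_{2,2}\le1$, and $g(X)=\Gamma w$. Thresholding $g(X)+Z$ at $\Gamma/2$ yields an estimate $\hat w$ with $P(\hat w\ne w)\le kn^{-9/2}$. The decoder outputs $(0,\tau G(\hat w))$. Its error is at most $kb\,a^2q^2+o(1)=O(n^\gamma\log n)$.

*Image noise hides the seed.* Let $\varphi_\tau$ be the density of $N(0,\tau^2)$. The densities of a noisy faint pixel under the two parities differ by
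$$2^{1-q}\sum_{t=0}^q(-1)^t\binom qt\varphi_\tau(y-at).$$
This is a $q$-th finite difference with step $a$, so its $L^1$ norm is at most $(a/\tau)^q\|\varphi^{(q)}\|_1$. Here $a/\tau=O(n^{-\gamma/2}\sqrt{\log n})$ and $q\gamma/2>1$. Summing over the pixels, the noisy faint part under any seed is within $o(1)$ in total variation of its law under the seed $0$, uniformly in the seed.

*Efficient denoisers fail.* Given an efficient denoiser, consider the following test on a string $v\in\{\pm1\}^{n'}$. Build an image with faint pixels drawn under the seed $0$ and bright pixels $\tau v$. Add noise of level $\tau$ and denoise. Pick a random bright pixel, and accept if the sign of the output there differs from that of $v$.

If $v$ is uniform, each bright pixel is an independent sign in Gaussian noise, so the test accepts with probability at least $\Phi(-1)$. By (F4), it accepts $G(w)$ with probability at least $\Phi(-1)-o(1)$. By the previous paragraph, the denoiser errs in sign at this rate on the true image too. Each wrong sign costs at least $\tau^2$. The mean error is therefore at least $(\Phi(-1)-o(1))\,n'\tau^2\ge n^{2\gamma}/20$. ∎

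*Proof of (b).* Let $U=X_n+\tau Z$, and let $Y$ be $U$ rounded to the grid $2^{-n}\mathbb Z^n$. Given $X_n$, a uniform point in the grid cell of $Y$ has the law of $U$ up to total variation $2^{-\Omega(n)}$. The pair $(X_n,Y)$ can be sampled efficiently to the same accuracy, and we work with the sampled pair. Squared distances in the cube are at most $4n$, so these replacements change mean errors by $2^{-\Omega(n)}$. In particular,
$$\operatorname{mmse}(X_n|Y)\le\operatorname{mmse}(X_n|U)+2^{-\Omega(n)}.$$

Take $\mathrm{Inv}$ from (F5) with accuracy $\eta=n^{-c-2}$, and clip its output to the cube. The denoiser averages $\lceil1/\eta\rceil$ independent runs of $\mathrm{Inv}(Y)$. Let $\delta(Y)$ be the total variation distance between one run and the posterior of $X_n$. Then $\mathbb E\delta(Y)\le\eta$ for infinitely many $n$.

Given $Y$, the average has squared bias at most $4n\delta(Y)^2$ relative to $\mathbb E[X_n|Y]$, and total variance at most $n\eta$. Its mean error is thus at most $\operatorname{mmse}(X_n|Y)+5n\eta$, which proves the claim. ∎

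## V. Analysis

Three remarks delimit these results.

First, they concern reconstruction, which is the task the auto-encoder of [1] is trained for. They do not extend to encoders that are given the labels. Delete the bright pixels in Proposition 6(a) and use $w_1$ as the label. The same encoder predicts it with accuracy $1-o(1)$ at level $1$. Under image noise of level $n^{\gamma-1/2}$, every classifier, efficient or not, has accuracy $1/2+o(1)$. Deep noise can thus preserve a label that image noise destroys, although it cannot preserve the image much better.

Second, we use the Gaussian guarantee at all distances, which every Gaussian noise layer provides. A guarantee at a single pair $(\epsilon,\delta)$ with $\delta>0$ would not suffice. Bounded noise can meet such a guarantee while reconstructing two distant images with zero error, and no Gaussian denoiser can do that.

Third, the examples in §IV are synthetic, and we make no claim about where natural images fall between the bounds. The threshold in Proposition 1(b) is exact, but we do not know whether its factor $1/(1-4\tau^2/\sigma^2)$ is the best one below the threshold.

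## VI. Related Work

**Noise Placement in Certified Defenses.** The placement options and the certified auto-encoder are due to Lecuyer et al. [1]. Cohen et al. [7] derived the tight certificate for Gaussian image noise, and Lyu et al. [6] recovered and extended it through Gaussian DP. Denoisers [2], [3] and latent noise [4] have been evaluated experimentally. We compare the best members of these classes.

**Optimal DP Mechanisms.** Ghosh, Roughgarden and Sundararajan [14] proved that geometric noise with post-processing is optimal for every prior and monotone loss, for a single count. Brenner and Nissim [15] showed that exact optimality of this kind fails for histograms and sums. Gaussian noise is known to be asymptotically optimal among additive mechanisms [16], and nearly optimal among unbiased mechanisms [17]. With projection, it is nearly optimal in the worst case for linear queries [18]. Balle and Wang [19] study how to denoise it.

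Propositions 1 and 2 give an approximate form of universal optimality for Gaussian DP in the Euclidean metric. It holds in every dimension, on every input, against arbitrarily biased competitors. The disjoint balls in Proposition 2 follow the packing method of Hardt and Talwar [20].

**Contractions and Gaussian Noise.** The closest earlier results compare $g(X)+\sigma Z$ with $X+\sigma Z$ at equal noise. Aishwarya and Li [9] show that a contraction cannot increase entropy. Mourtada's comparison inequality for the Wills functional [21] implies that it cannot increase the probability of exactly decoding a uniform message. Proposition 3 shows that the analogous statement for squared error fails by an unbounded factor, and Proposition 1(a) gives its exact replacement. The information inequalities behind Proposition 1 come from [8]–[11]. Proposition 3 builds on the classical threshold for orthogonal signals, an instance of the all-or-nothing phenomenon [22].

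**Computational Hardness.** Gupta et al. [23] derive hardness of posterior sampling from one-way functions, and Montanari and Vu [24] study the consequences of hard denoising problems for diffusions. Degwekar et al. [25] relate hard robust classification to cryptography in both directions. Proposition 6 needs the additional property that an efficient Lipschitz encoder removes the hardness. We obtain it by moment matching, a device taken from lower bounds for estimating non-smooth functionals [26], [27].

## VII. Conclusion

We determined what a certified auto-encoder gains from choosing where to put its noise. For 2-norm attacks, no encoder beats a denoiser at slightly lower noise by more than the exact factor $1/(1-\tau^2/\sigma^2)$. Arbitrary Gaussian DP mechanisms are worth exactly a factor of two in noise level, up to constants in the error. Much larger gains from deep noise are possible for other norms, for encoders that see labels, and, precisely when one-way functions exist, against efficient denoisers.

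## Appendix: Proof of Proposition 4

Since $\tau/\sigma>1/2$, we can rescale so that $\tau>1/2$ and $\sigma=1/\beta^2$ for some $\beta>1$. The remaining parameters are chosen in the order $r,a,\kappa,n$.

**The Code.** Fix $r\ge3$ so large that
$$\theta:=e^{-(r-1)^2/2}\ <\ \zeta:=\Phi(-r/(2\tau)).$$
This is possible because $\ln\zeta\sim-r^2/(8\tau^2)$ and $8\tau^2>2$. Put $\lambda=(\zeta-\theta)/2$ and $k=\lfloor n(\ln2-\theta-\lambda)/\ln2\rfloor$. Write $|\cdot|$ for Hamming weight. A uniformly random matrix $G\in\mathbb F_2^{k\times n}$ satisfies
$$\mathbb E\sum_{u\ne0}\theta^{|uG|}\le2^k\Big(\frac{1+\theta}2\Big)^n\le e^{-\lambda n}.$$
Fix a matrix for which the sum is at most $e^{-\lambda n}$. Its row space $\mathcal C$ has $2^k$ elements, has minimum weight at least $\lambda n/\ln(1/\theta)$, and satisfies $\sum_{c\in\mathcal C}\theta^{|c|}\le2$.

Let $\mathcal X=r\mathcal C\subset\{0,r\}^n$, and let $d_0$ be half its minimum Euclidean distance. Then $d_0\to\infty$ with $n$.

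**Denoisers Fail.** Let $U=X+\tau Z$. The binary entropy function satisfies
$$\min(p,1-p)\le H(p)\le2\sqrt{p(1-p)}.$$
Each $X_i$ is either constant or uniform on $\{0,r\}$. In the second case, the best guess of $X_i$ from $U_i$ errs with probability $\zeta$. Hence $I(X;U)\le\sum_iI(X_i;U_i)\le n(\ln2-\zeta)$, and so $H(X|U)\ge\lambda n-\ln2$.

On the other hand, by Cauchy–Schwarz,
$$H(X|U)\le\sum_iH(X_i|U)\le\frac2r\sum_i\mathbb E\sqrt{\operatorname{Var}(X_i|U)}\le\frac2r\sqrt{n\operatorname{mmse}(X|U)}.$$
For large $n$, it follows that
$$\operatorname{mmse}(X|U)\ge\lambda^2r^2n/5.\tag{4}$$

**A Gaussian Sum Bound.** We claim that
$$\sum_{x\in\mathcal X}e^{-\|z-x\|^2/2}\le2\qquad\text{for all }z\in\mathbb R^n.\tag{5}$$
For real $t$, consider the pair $(e^{-t^2/2},e^{-(t-r)^2/2})$. If $t$ is within $1$ of $0$ or $r$, one entry is at most $\theta$. Otherwise the entries sum to at most $e^{-1/2}+e^{-r^2/8}<1$. In both cases the entries are at most $1$ and sum to at most $1+\theta$. The pair is therefore dominated entrywise by a convex combination of $(1,\theta)$ and $(\theta,1)$.

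Apply this in each coordinate and expand the product. The sum in (5) is then at most a weighted average, over $w\in\mathbb F_2^n$, of $\sum_{c\in\mathcal C}\theta^{|c+w|}$. The function $\theta^{|\cdot|}$ has nonnegative Fourier coefficients. By Poisson summation, its sum over a coset of $\mathcal C$ is largest at $w=0$, where it is at most $2$. This proves (5).

**The Auto-encoder.** Choose $a>0$ with $\Phi(-a)<\lambda^2/(5F)$. Let $\kappa<\Phi(-a)/2$ be a small positive number, specified below. Put $u_0=\Phi(a-\beta d_0)$. Since $\beta>1$, for large $n$ we have
$$u_0\le\kappa^2e^{-d_0^2/2}.\tag{6}$$
On input $z$, the auto-encoder outputs each $x\in\mathcal X$ with probability
$$p_x(z)=\big[\Phi(a-\beta\|z-x\|)-u_0\big]_++\kappa e^{-\|z-x\|^2/2}.$$
With the remaining probability it outputs the center of the cube $[0,r]^n$. The bracket is nonzero for at most one $x$, so (5) gives $\sum_xp_x(z)\le\Phi(a)+2\kappa<1$, and $A$ is well defined.

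By (6), $p_x(x)\ge\Phi(a)$. Thus $R_A(x)\le\Phi(-a)r^2n$ on $\mathcal X$. Together with (4), this is the claimed separation. It remains to verify (1).

**Stability.** We show that $z\mapsto\Phi^{-1}(P(A(z)\in S))$ is $\beta^2$-Lipschitz for every nonempty proper subset $S$ of the possible outputs. Complementing $S$ only changes the sign, so we may assume $S\subseteq\mathcal X$. Define
$$p=\sum_{x\in S}p_x,\qquad v(z)=\kappa\sum_{x\in S}e^{-\|z-x\|^2/2},$$
$$\psi(t)=\varphi(\Phi^{-1}(t)),\qquad\Lambda(t)=t\sqrt{2\ln(1/t)},\qquad\psi(0)=\Lambda(0)=0.$$
The function $\Lambda$ is concave, and $\psi(t)/\Lambda(t)\to1$ as $t\to0$.

The function $\ln v(z)+\|z\|^2/2$ is convex, and $v\le2\kappa<1$ everywhere by (5). So for every $y$,
$$0\ge\ln v(z+y)\ge\ln v(z)+\langle\nabla\ln v(z),y\rangle-\|y\|^2/2.$$
Taking $y=\nabla\ln v(z)$ gives $\|\nabla v\|\le\Lambda(v)$.

If $\|z-x\|<d_0$ for some $x\in S$, set $u=\Phi(a-\beta\|z-x\|)$. Then $p=u+v-u_0$, and $u_0\le\kappa v$ by (6). Otherwise set $u=0$, so that $p=v$. In both cases,
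$$0\le u\le\Phi(a),\qquad0<v\le2\kappa,\qquad(1-\kappa)(u+v)\le p\le u+v,\tag{7}$$
and $\|\nabla p\|\le\beta\big(\psi(u)+\Lambda(v)\big)$ almost everywhere.

We claim that if $\kappa$ is small enough, depending only on $a$ and $\beta$, then all numbers $u,v,p$ satisfying (7) obey
$$\psi(u)+\Lambda(v)\le\beta\,\psi(p).$$
If not, take a sequence of counterexamples with $\kappa\to0$ and $u\to u^*\in[0,\Phi(a)]$. If $u^*>0$, both $\psi(u)+\Lambda(v)$ and $\psi(p)$ tend to $\psi(u^*)>0$. If $u^*=0$, concavity gives
$$\psi(u)+\Lambda(v)\le(1+o(1))\cdot2\Lambda\Big(\frac{u+v}2\Big)=(1+o(1))\,\psi(p).$$
Either case contradicts $\beta>1$, so the claim holds.

Fix such a $\kappa$. The locally Lipschitz function $\Phi^{-1}\circ p$ has gradient norm $\|\nabla p\|/\psi(p)\le\beta^2$ almost everywhere, and is therefore $\beta^2$-Lipschitz. This is (1) with $\sigma=1/\beta^2$. ∎
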